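# The Price of Prediction: A Sharp Span Threshold for Common-Trajectory Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In CTP-FL (Liu, 2026), clients average gradients along a shared predicted path of span $h$, and the server takes one step of size $\gamma$. With $h=\gamma$, the optimization term of the known rate is $\mathcal O(L\Delta/R)$. We ask how far this term can be improved on smooth convex objectives by scheduling both parameters, subject to $0\le h_r\le\gamma_r$. No schedule beats the silver exponent $\log_2(1+\sqrt2)\approx1.2716$, which is available without prediction. If every long step looks at least $H$ ahead, this exponent is attainable **if and only if $H\le4/L$**. Above the threshold, the optimal exponent is $1+\Theta(1/(LH))$, and we determine its excess over $1$ within a factor of two. For the original coupling $h_r=\gamma_r$, it is exactly $1$. The lower bounds hold for the best iterate, with identical clients, exact gradients and any number of queries per round.

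## 1 Introduction

CTP-FL spends the $K$ gradient evaluations of a round on a segment that starts at the server model and follows the previous direction. Liu (2026) proves the stationarity rate $\mathcal O(\sqrt{L\Delta\sigma^2/(NKR)}+L\Delta/R)$ for $h=\gamma$. That paper closes by asking when such a path improves on querying only the current model.

**Where is there room to improve?** For general non-convex objectives, both terms match known oracle lower bounds (Carmon et al., 2020; Arjevani et al., 2023). Convex objectives leave room. With $h=0$ and exact gradients, the method is gradient descent, and occasional long steps improve $L\Delta/R$ to $\mathcal O(L\Delta/R^{1.271})$ (Altschuler and Parrilo, 2025; Grimmer et al., 2024).

**A schedule in place of a constant step.** We let the stepsize and the span vary across rounds. Prediction looks most useful on a long step, since it inspects the region that the step will cross. We therefore say that a schedule has *reach* $H$ if all its long steps use a span of at least $H$, and we study the best rate $R^{-e(H)}$ at each reach.

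**What does a long path cost?** The path may run into a steep wall whose gradient points partly sideways. The averaged direction can then have a sideways component $Lh/4$ times as large as the current gradient, and a long step multiplies it. This effect leaves the exponent unchanged up to $Lh=4$ and lowers it immediately afterwards.

**Results and scope.** Define
$$
p(\kappa)=\log_2\bigl(1+\sqrt{1+\kappa}\bigr),
$$
so that $p(0)=1$ and $p(1)$ is the silver exponent. We prove
$$
e(H)=p(1)\quad(LH\le4),\qquad\quad
p\Bigl(\frac{2}{LH-2}\Bigr)\le e(H)\le p\Bigl(\frac4{LH}\Bigr)\quad(LH>4).
\tag{1}
$$
Throughout, schedules are fixed in advance, and no path extends past the step it predicts.

The paper makes three contributions:

- A lower bound for all such schedules, showing that prediction never improves the worst-case exponent.
- A schedule that is polynomially accelerated at every finite reach and attains the silver rate below $4/L$.
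- A polynomial separation between $h_r=\gamma_r$ and $h_r=0$ when both use their best stepsizes.

## 2 Related Work

**Acceleration by stepsizes.** Altschuler and Parrilo (2025) introduced the silver schedule. Grimmer et al. (2024) and Zhang and Jiang (2024) gave rules for joining schedules, including gradient-norm guarantees. Our upper bound uses their recursive pattern and a variant of their block invariant. The new difficulty is that our long steps follow a path average, which can be much longer than the gradient.

**Lower bounds for gradient descent.** Ma and Chen (2026) introduced hard instances that change direction at selected long steps. Jung et al. (2026) built a chain of two-variable Huber functions and obtained the exponent $p(2)$. Ye and Liu (2026) reached $p(1)$ by bending the trajectory and decoupling consecutive components. They also noted how the general formula $p(\kappa)$ arises. Jeong and Hong (2026) removed the remaining subpolynomial loss, even for real stepsizes.

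We borrow the chain, the bending and the decoupling. Lemma B.1 follows the extremal argument of Jung et al. with a general coefficient. These works all concern $h=0$, where only $\kappa\ge1$ can occur, and we do not improve them there. Our additions are a bend that controls entire query paths and a component, triggered by the prediction itself, that realizes $\kappa<1$.

**Prediction.** Evaluating a gradient at a predicted point goes back to Korpelevich (1976) and Popov (1980). Liu (2026) bounds the bias of the path average for short constant steps. We know of no earlier result locating the span at which the optimal exponent changes.

## 3 The Scheduled Algorithm

### 3.1 Problem Setup

Let $F=\frac1N\sum_iF_i$ and $\Delta=F(x^0)-F_*$, and fix $K\ge2$. With exact gradients and full participation, CTP-FL starts from $v^0=0$ and iterates
$$
v^{r+1}=\frac1K\sum_{k=0}^{K-1}\nabla F\Bigl(x^r-\frac{k\,h_r}{K-1}\,v^r\Bigr),\qquad
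x^{r+1}=x^r-\gamma_rv^{r+1},\qquad 0\le r<R.
\tag{2}
$$
We call the $K$ evaluation points the *queries* of round $r$. They include $x^r$, and their *offsets* $kh_r/(K-1)$ have mean $h_r/2$.

### 3.2 A Recursive Schedule with Prescribed Reach

Fix $\kappa\in(0,1]$, and put $\beta=\sqrt{1+\kappa}-1$ and $\rho=2+\beta=2^{p(\kappa)}$. The *mass* of a set of rounds is the sum of their stepsizes.

> **Algorithm 1.** Let $M_0$ be a sufficiently large integer, depending on $\kappa$ and $LH$.
>
> Block $0$ consists of $M_0$ rounds with $(\gamma,h)=(1/L,0)$.
>
> If block $j$ has mass $M$, block $j+1$ consists of:
> 1. a copy of block $j$;
> 2. a round $(0,0)$, which sets $v$ to the current gradient;
> 3. a round $(\beta M,H)$;
> 4. a second copy of block $j$.
>
> Run the largest block that fits in $R$ rounds, if any, and pad with rounds $(0,0)$.

### 3.3 Why the Span $4/L$ Is Critical

Suppose that the path follows $g=\nabla F(x)$, and let $u$ be the path average. Lemma A.1 confines $u$ to the ball
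$$
\Bigl\|u-\Bigl(1-\frac{LH}4\Bigr)g\Bigr\|\le\frac{LH}4\,\|g\|.
$$
For $LH\le4$, no vector in this ball is longer than $g$. For $LH>4$, even the component orthogonal to $g$ can be longer than $g$. Our lower bound produces this orthogonal component repeatedly, each time in a new coordinate.

## 4 Theoretical Analysis

**Assumption 4.1 (Objective).** $F$ is convex and $L$-smooth, and it has a minimizer $x_*$.

**Assumption 4.2 (Schedule of reach $H$).** The pairs $(\gamma_r,h_r)$ are fixed in advance and satisfy $0\le h_r\le\gamma_r$. Moreover, $h_r\ge H$ whenever $\gamma_r>\max\{H,1/L\}$.

The stepsizes may be arbitrarily large and may depend on $R$. Every schedule with $0\le h_r\le\gamma_r$ has reach $0$. A schedule with $h_r=\gamma_r$ has every reach.

**Theorem 4.3 (Achievable rate).** *Let $\kappa\in(0,1]$ satisfy $\kappa(LH-2)<2$. Algorithm 1 satisfies Assumption 4.2, and under Assumption 4.1,*
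$$
\boxed{\;\|\nabla F(x^R)\|^2\le\frac{C\,L\Delta}{R^{p(\kappa)}},\qquad
F(x^R)-F_*\le\frac{C\,L\|x^0-x_*\|^2}{R^{p(\kappa)}},\;}
$$
*where $C$ depends only on $\kappa$ and $LH$.*

Only the average $F$ enters (2), so this guarantee allows arbitrary client heterogeneity. The proof is in Appendix A.

**Theorem 4.4 (Lower bound).** *Let $H\ge0$ and $q>p\bigl(1/\max\{1,LH/4\}\bigr)$. There is $c_0>0$, depending only on $q$ and $LH$, with the following property. For all $R\ge1$ and $K\ge2$, and every schedule satisfying Assumption 4.2, there are an objective satisfying Assumption 4.1 in dimension at most $2R+2$ and a non-optimal $x^0$ such that*
$$
\boxed{\;\min_{0\le r\le R}\|\nabla F(x^r)\|^2\ge\frac{c_0\,L\Delta}{R^{q}}.\;}
$$
*There is also such an instance with $F(x^R)-F_*\ge c_0L\|x^0-x_*\|^2/R^q$.*

Taking $F_i=F$ makes this a federated instance for every $N$ and every client-sampling rule. The proof is in Appendix B.

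Let $e(H)$ be the supremum of all $e$ for which schedules of reach $H$ guarantee $\min_r\|\nabla F(x^r)\|^2=\mathcal O(L\Delta/R^e)$ under Assumption 4.1.

**Corollary 4.5 (Threshold).** *The bounds (1) hold. In particular, $e(H)$ equals the silver exponent exactly when $LH\le4$. For schedules with $h_r=\gamma_r$, the optimal exponent is $1$.*

*Proof.* Let $\kappa$ and $q$ approach their limits in the two theorems. If $h_r=\gamma_r$, Theorem 4.4 applies for every $H$, so the exponent is at most $p(0)=1$. The constant choice $h=\gamma=1/(4L)$ guarantees $24L\Delta/R$ (Liu, 2026). ∎

The function $p-1$ is increasing and concave, and it vanishes at zero. Since $4/(LH)\le2\cdot2/(LH-2)$, the two bounds on $e(H)-1$ differ by a factor of at most two.

| $LH$ | $\le4$ | $6$ | $10$ | $20$ | $h_r=\gamma_r$ |
|---|---|---|---|---|---|
| Exponent at least | $\log_2(1+\sqrt2)$ | 1.153 | 1.082 | 1.038 | 1 |
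| Exponent at most | $\log_2(1+\sqrt2)$ | 1.196 | 1.127 | 1.068 | 1 |

*Table 1: The bounds (1), rounded outward.*

## 5 Conclusion

Prediction within the step does not improve the worst-case exponent of CTP-FL on smooth convex objectives. Long steps can look ahead by $4/L$ at no cost in the exponent, and every larger reach costs a power of $R$. To reach gradient norm $\epsilon$, the coupling $h=\gamma$ needs $\epsilon^{-2+o(1)}$ rounds under its best schedule, whereas $h=0$ needs $\mathcal O(\epsilon^{-1.573})$.

The exact value of $e(H)$ above the threshold remains open. Our lower bound does not cover spans longer than the step, adaptive or random schedules, or server momentum. Our upper bound assumes exact gradients.

## A Convergence Analysis of the Recursive Schedule

Replacing $(F,\gamma_r,h_r,H)$ by $(F/L,L\gamma_r,Lh_r,LH)$ preserves the iterates. We take $L=1$ in both appendices.

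**Lemma A.1 (Path average).** *Let $g=\nabla F(x)$, and consider a round at $x$ with $v=g$ and span $H$. Let $\ell\le F$ be the average of the tangent planes at its queries, $u$ the slope of $\ell$, and $z=g-u$. Then $\langle z,g\rangle\ge0$ and*
$$
\|z\|^2\le\tfrac H2\langle z,g\rangle,\qquad 0\le F(x)-\ell(x)\le H\langle z,g\rangle .
$$

*Proof.* Let $g_k$ be the gradient at offset $\tau_k$, and put $c_k=\langle g-g_k,g\rangle\ge0$. The mean of the $c_k$ is $\langle z,g\rangle$. Cocoercivity gives $\|g-g_k\|\le\sqrt{\tau_kc_k}$, so averaging and Cauchy–Schwarz give the first bound. By convexity, $F(x)-F(x-\tau_kg)-\tau_k\langle g_k,g\rangle\le\tau_kc_k$. Averaging gives the second. ∎

Omit the rounds $(0,0)$ and write a block as moves $x_{i+1}=x_i-\gamma_iu_i$ for $0\le i<n$, with total mass $M$. These moves do not depend on the incoming direction $v$. Let $\ell_i\le F$ be the averaged tangent plane of move $i$, which has slope $u_i$. Define
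$$
E=\sum_{i<n}\Bigl[\gamma_i\bigl(\ell_i(x_i)-F(x_n)\bigr)-\tfrac12\gamma_i^2\|u_i\|^2\Bigr].
$$
Sum the inequalities $\gamma_iF(y)\ge\gamma_i\ell_i(y)$, using
$$
2\gamma_i\langle u_i,y-x_i\rangle=\|x_{i+1}-y\|^2-\|x_i-y\|^2-\gamma_i^2\|u_i\|^2 .
$$
This gives, for every $y$,
$$
M\bigl(F(y)-F(x_n)\bigr)\ge E+\tfrac12\|x_n-y\|^2-\tfrac12\|x_0-y\|^2.
\tag{3}
$$
Call the block *good* if $E\ge\frac12M^2\|\nabla F(x_n)\|^2$ for every objective and starting point.

The hypothesis $\kappa(H-2)<2$ is equivalent to $2\kappa>\kappa^2H/(1+\kappa)$. We can therefore choose $M_0$ so that
$$
\beta M_0\ge H,\qquad 2\kappa-\frac{\kappa^2H}{1+\kappa}\ge\frac{3H}{M_0}.
\tag{4}
$$
The first condition ensures Assumption 4.2.

**Lemma A.2 (Joining).** *Every block of Algorithm 1 is good.*

*Proof.* In block $0$, write $g_i=\nabla F(x_i)$. A unit gradient step on a convex $1$-smooth function satisfies $\|g_{i+1}\|\le\|g_i\|$ and
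$$
F(x_i)-F(x_{i+1})\ge\langle g_{i+1},g_i\rangle+\tfrac12\|g_i-g_{i+1}\|^2=\tfrac12\|g_i\|^2+\tfrac12\|g_{i+1}\|^2 .
$$
Hence term $i$ of $E$ is at least $(n-i-\frac12)\|g_n\|^2$. These bounds sum to $\frac12n^2\|g_n\|^2$.

Now join two copies of a good block of mass $M\ge M_0$. Let $x$ be the end of the first copy, and take $g,u,z,\ell$ from Lemma A.1. The second copy starts at $x-\beta Mu$. Write its end as $x'=x-M(d+\beta u)$, and set
$$
\zeta=\frac{F(x)-F(x')}M,\qquad \varepsilon=\frac{F(x)-\ell(x)}M .
$$
Let $e_1,e_2,e$ be the values of $2E/M^2$ for the first copy, the second copy and the joined block. Then $e_1\ge\|g\|^2$ and
$$
e=e_1+e_2+(2\rho-2)\zeta-\beta^2\|u\|^2-2\beta\varepsilon .
\tag{5}
$$
Applying (3) to the second copy, with $y=x$ and with $y=x'$, gives
$$
2\zeta\ge e_2+\|d\|^2+2\beta\langle u,d\rangle,\qquad \|d\|^2\ge e_2 .
\tag{6}
$$
At $x'$, the objective lies above both $\ell$ and the tangent plane at $x$. Combine these two bounds, with weight $\alpha=(1-\kappa)/(1+\beta)\in[0,1]$ on the latter:
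$$
\zeta\le\langle u+\alpha z,\,d+\beta u\rangle+\varepsilon .
\tag{7}
$$

In (5), bound $2\rho\zeta$ by (6) and $-2\zeta$ by (7). We have $\rho\beta=\kappa$ and $\rho^2=2\rho+\kappa$, so the second part of (6) yields
$$
(1+\rho)e_2+\rho\|d\|^2\ge\rho^2e_2+(1-\kappa)\|d\|^2 .
$$
Put $m=u+z/(1+\beta)$. Since $2(1+\beta)\le3$, we obtain
$$
e-\rho^2e_2\ge\|g\|^2-\kappa\|u\|^2-2\alpha\beta\langle z,u\rangle+(1-\kappa)\bigl(\|d\|^2-2\langle m,d\rangle\bigr)-3\varepsilon .
$$
Next use $\|d\|^2-2\langle m,d\rangle\ge-\|m\|^2$ and $(1+\beta)^2=1+\kappa$, and then substitute $u=g-z$:
$$
\begin{aligned}
e-\rho^2e_2&\ge\|g\|^2-\|u\|^2-2(1-\kappa)\langle z,u\rangle-\frac{1-\kappa}{1+\kappa}\|z\|^2-3\varepsilon\\
&=2\kappa\langle z,g\rangle-\frac{2\kappa^2}{1+\kappa}\|z\|^2-3\varepsilon .
\end{aligned}
$$
By Lemma A.1 and (4), this is nonnegative. Thus $e\ge\rho^2e_2\ge\rho^2\|\nabla F(x')\|^2$. The joined block has mass $\rho M$, so it is good. ∎

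**Proof of Theorem 4.3.** For a good block, (3) with $y=x_0$ gives $\|\nabla F(x_n)\|^2\le2\Delta/M$. With $y=x_*$, it gives $F(x_n)-F_*\le\|x_0-x_*\|^2/(2M)$.

Block $j$ has $2^j(M_0+2)-2$ rounds and mass $2^{jp(\kappa)}M_0$. The largest block that fits therefore has mass at least $(R/(2M_0+4))^{p(\kappa)}$. If $R<M_0$, then $x^R=x^0$, and both claims follow from smoothness after enlarging $C$. ∎

## B Lower-Bound Analysis

For a finite sequence of stepsizes, a set of *checkpoints* $T=\{t_1<\dots<t_k\}$ splits the other indices into $k+1$ consecutive *gaps*. Denote their masses by $s_0,\dots,s_k$. A gap is *empty* if it contains no index.

We first select checkpoints. We then build a function that uses one planar component to cross each gap and passes a displacement to a new coordinate at each checkpoint.

### B.1 Selecting Checkpoints

**Lemma B.1 (Selection).** *Let $\kappa,W>0$. Every nonnegative sequence of length $n$ has a checkpoint set with $\gamma_t\ge W\min\{1,\kappa/2\}$ for all $t\in T$ and*
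$$
(s_0+W)\prod_{i=1}^k\Bigl(\frac{\kappa(s_i+W)}{\gamma_{t_i}}\Bigr)^2\le W(2n+1)^{p(\kappa)} .
$$

*Proof.* Scale so that $W=1$, and write $p=p(\kappa)$. We first show that the symmetric cost
$$
C(T)=\prod_{i=0}^k(s_i+1)\prod_{t\in T}\frac\kappa{\gamma_t}\in(0,\infty]
$$
has minimum at most $(n+1)^p$.

*Optimal sets.* Inserting an index $t$ with $\gamma_t>0$, leaving gaps of masses $x$ and $y$ beside it, multiplies $C$ by
$$
\frac{\kappa(x+1)(y+1)}{\gamma_t(x+y+\gamma_t+1)} .
\tag{8}
$$
This factor is strictly increasing in $x$ and $y$. Hence $C(T\cup T')C(T\cap T')\le C(T)C(T')$ for sets of finite cost, strictly if they are nonempty and disjoint. So optimal sets are closed under intersection, and any two nonempty optimal sets meet.

If $\gamma_t<\min\{1,\kappa/2\}$, then (8) exceeds $1$. Such an index lies in no optimal set.

*Reduction to stable sequences.* Call a sequence *stable* if $\varnothing$ is optimal. Consider the nonnegative sequences that lie coordinatewise below the given one and have at least its minimum cost. They form a compact set. Take one of least mass.

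If it were not stable, some index would lie in all its optimal sets. Slightly lowering that entry would raise the minimum cost, a contradiction. It therefore suffices to show that stable sequences have $1+\sum_t\gamma_t\le(n+1)^p$.

*An extremal sequence.* The stable sequences form a closed set. They are also bounded: along an unbounded subsequence, selecting exactly the divergent entries would give a cost tending to zero. For $n\ge1$, choose a stable sequence that maximizes $u=1+\sum_t\gamma_t$ and, subject to this, maximizes $\sum_t\gamma_t^2$.

Some nonempty set is optimal, since otherwise an entry could be increased. A minimal such set $T$ lies in every nonempty optimal set. If $|T|\ge2$, move two of its entries slightly apart while keeping their sum. Their product decreases, so the sequence stays stable, while $\sum_t\gamma_t^2$ increases. Hence $T=\{t\}$.

*Induction.* The case $n=0$ is trivial. The cost factorizes at $t$, so the subsequences on its two sides are stable. Let their masses be $X-1$ and $Y-1$. By induction, $X\le i^p$ and $Y\le j^p$ for some $i,j$ with $i+j=n+1$. Since $u=X+Y-1+\gamma_t=\kappa XY/\gamma_t$,
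$$
1\le\frac Xu+\frac Yu+\kappa\frac{XY}{u^2}.
$$
This forces $u\le(n+1)^p$, provided that $\xi^p+(1-\xi)^p+\kappa\xi^p(1-\xi)^p\le1$ on $[0,1]$. Equivalently, we need
$$
(1+\kappa\xi^p)\bigl(1+\kappa(1-\xi)^p\bigr)\le1+\kappa .
$$
Equality holds at $\xi=0$ and $\xi=\frac12$. The derivative of the left side has the sign of $\nu(1-\xi)-\nu(\xi)$, where $\nu(\xi)=\xi^{1-p}+\kappa\xi$. This difference is concave on $(0,\frac12]$ and vanishes at $\frac12$, so once it is nonnegative it stays nonnegative there. The maximum on $[0,\frac12]$ is therefore at an endpoint. Symmetry covers $[\frac12,1]$.

*Reflection.* Apply this bound to the reversed sequence followed by the original. An optimal set consists of two checkpoint sets $T',T''$ for the original sequence. Its cost is $(s_0'+s_0''+1)\Pi'\Pi''$, where $\Pi=\prod_{i\ge1}\kappa(s_i+1)/\gamma_{t_i}$. This is at least the geometric mean of $(s_0'+1)\Pi'^2$ and $(s_0''+1)\Pi''^2$. One of the two sets proves the lemma. ∎

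### B.2 Constants and Envelopes

Fix $\eta\in(0,\frac1{10}]$ and put $\omega=1/\eta$. For an integer $J\ge2$, let
$$
\theta=\frac{\pi}{2J+2},\qquad g_j=(1-\theta^2)^j(\cos j\theta,\,-\sin j\theta),\qquad 0\le j\le J .
$$
Choose $J$ so large that $\|g_j-g_{j-1}\|\le1$ and the second coordinate of $g_J$ is at most $-(1-\eta)$. There is then $c\in(0,1)$ such that:

- every $g_j$ has first coordinate at least $c$;
- every $g_j$ with $j\ge1$ has second coordinate at most $-c$;
- for $1\le j\le J$ and $0\le i\le j$,
$$
\langle g_i,\,g_{j-1}-g_j\rangle\ge c .
\tag{9}
$$

Indeed, the inner product is positive for $i<j$ because cosine is positive and decreasing on $[0,\pi/2)$. It is positive for $i=j$ because $\cos\theta>1-\theta^2$.

Define, in this order,
$$
\Lambda=\frac{18}c,\quad Q=(9\Lambda)^J,\quad A=\max\{8Q,H\},\quad \Gamma=2\omega^2+H,\quad B=2A\Gamma,\quad \Omega=\frac{2QB}c .
$$
These constants depend only on $\eta$ and $H$.

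For a finite convex function $\psi$, its Moreau envelope
$$
\mathsf M_\lambda\psi(z)=\min_{z'}\bigl\{\psi(z')+\tfrac\lambda2\|z'-z\|^2\bigr\}
$$
is convex and $\lambda$-smooth. The minimizer $\hat z$ is the *proximal point*, and $\nabla\mathsf M_\lambda\psi(z)=\lambda(z-\hat z)\in\partial\psi(\hat z)$.

A *link* is a finite maximum $\psi(y,w)$ of affine functions that is nonnegative, nonincreasing in $w$, and zero on $\{y\le0,\ w=0\}$. Its envelope and the envelope's gradient also vanish on this half-line. We use three elementary facts.

**(E1)** If $\tilde\psi\ge\psi$ is convex and $\tilde\psi(\hat z)=\psi(\hat z)$, then both functions have the same proximal point at $z$. Their envelopes therefore have the same gradient there.

**(E2)** For the link $\psi=\delta(y-w)_+$,
$$
\nabla\mathsf M_\lambda\psi=\min\{\delta,\tfrac\lambda2(y-w)_+\}\,(1,-1).
$$

**(E3)** To *seal* a link at level $a\ge0$, replace it by
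$$
\psi(y,\min\{w,a\})=\max\{\psi(y,w),\psi(y,a)\}.
$$
The result is a link. By (E1), sealing preserves the envelope's gradient wherever the proximal point has $w\le a$. The sealed link is at least $\psi(y,a)$ everywhere, with equality for $w\ge a$. Its envelope therefore has zero $w$-derivative on $\{w\ge a\}$.

### B.3 Crossing a Gap

Consider a gap $t<r<t'$ of mass $s$, and let $d_r=\sum_{r\le i<t'}\gamma_i$ be the remaining mass. Call the gap *regular* if each of its rounds satisfies
$$
\gamma_r\le4(d_{r+1}+B),\qquad\text{and}\qquad h_r\le B\ \text{ whenever }\ d_r\le QB .
\tag{10}
$$

We run these rounds in the plane from $x^{t+1}=(D,0)$ and $v^{t+1}=(-\mu,0)$, where $D>0$ and $\mu\ge0$. Write $w^r$ for the second coordinate of $x^r$. The *end points* are $x^{t'}-\tau v^{t'}$ for $0\le\tau\le4$, or for all $\tau\ge0$ if the gap is empty.

**Lemma B.2 (Planar component).** *Consider either of two cases.*

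- *Straight: $\delta$ is any number in $(0,D/(2s+4\omega)]$.*
- *Bent: the gap is regular, $s\ge\Omega$, and $\delta$ is a suitable number in $[D/(s+\Omega),D/s]$.*

*There are a link $\psi$ with slopes in $[0,\delta]\times[-\delta,0]$ and a number $\delta'\in[(1-\eta)\delta,\delta]$ such that the run on $\phi=\mathsf M_\eta\psi$ has the following properties.*

*(a) At every query of the gap and every end point, $y\ge0$ and $\partial_y\phi\ge c\delta$.*

*(b) At every end point, $\partial_w\phi=-\delta'$. If the gap is nonempty, the second coordinate of $v^{t'}$ is $-\delta'$.*

*(c) Every query of the gap has $w\le w^{t'}$.*

*Proof.* **Straight case.** Take $\psi=\delta(y-w)_+$ and $\delta'=\delta$. By (E2), the gradient is $\delta(1,-1)$ wherever $y-w\ge2\omega\delta$.

The points on the initial ray have $y\ge D$ and $w=0$. Inductively, the queries of each later round $r$ lie on the segment $[x^r,x^r-\gamma_r\delta(1,-1)]$, because $h_r\le\gamma_r$. All queries and end points thus have $w\ge0$ and $y-w\ge D-2\delta(s+4)\ge2\omega\delta$. This proves (a)–(c).

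**Bent case.** Replacing $\psi$ by $\delta^2\psi(\cdot/\delta)$ scales a run by $\delta$. It suffices to treat $\delta=1$ for one value $D\in[s,s+\Omega]$ and all $\mu\ge0$.

*Phases.* Put $m_{J+1}=B$. For $j=J,\dots,1$, let $r_j$ be the last round with $d_r\ge\Lambda m_{j+1}$, and put $m_j=d_{r_j}$. By (10),
$$
\Lambda m_{j+1}\le m_j\le9\Lambda m_{j+1} .
$$
Since $s>QB$, these rounds exist, $m_1\le QB$, and $t+1<r_1<\dots<r_J$. Phase $0$ consists of the rounds before $r_1$, and phase $j\ge1$ starts at $r_j$. We count the end points as queries of round $t'$ in phase $J$, with $d_{t'}=0$.

*An auxiliary run.* Put $Y=2m_1/c$ and $D=s+Y-m_1$. In phase $0$, run on the envelope of $\ell_0(y,w)=y-Y+2m_1$, whose gradient is $g_0=(1,0)$. Then $x^{r_1}=(Y,0)$. Since $h_r\le\gamma_r$, all queries of phase $0$ have $y\ge Y$ and $w=0$.

On reaching $x^{r_j}$, define the affine function $\ell_j$ with slope $g_j$ by
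$$
q_j(x^{r_j})=-2B,\qquad\text{where } q_j=\ell_j-\ell_{j-1}.
$$
Run phase $j$ on $\mathsf M_\eta\max\{\ell_{j-1},\ell_j\}$. Its gradients lie in $[g_{j-1},g_j]$ and have norm at most $1$.

By (10), in each round $r\ge r_1$ the queries lie within $B$ of $x^r$, and their proximal points lie within $2B$. Each $q_j$ is $1$-Lipschitz. By (9), it increases by at least $c\gamma_r$ in each step of phases $0,\dots,j$.

*One function for all phases.* Set $\psi=\max\{0,\ell_0,\dots,\ell_J\}$. Let $\hat z$ be a proximal point of the auxiliary run in round $r$ of phase $j$.

- For $i>j\ge1$, we have $q_i(x^r)\le q_i(x^{r_i})=-2B$, so $q_i(\hat z)\le0$. The conclusion also holds for $j=0$, since $q_i$ decreases in $y$, $q_i(Y,0)\le-2B$, and $\hat z$ lies within $\omega$ of its query.
- For $1\le i<j$, the point $\hat z$ lies within $m_{i+1}+2B$ of $x^{r_{i+1}}$. Hence
$$
q_i(\hat z)\ge-2B+c(m_i-m_{i+1})-(m_{i+1}+2B)\ge16m_{i+1}-4B\ge0 .
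$$
- The first coordinate of $\hat z$ is at least $Y-m_1-2B\ge Y-2m_1$, so $\ell_0(\hat z)\ge0$.

Thus $\psi$ agrees at $\hat z$ with the function used in that phase. By (E1), the auxiliary run is the run on $\mathsf M_\eta\psi$.

Also, $\ell_j(Y,0)\le\ell_0(Y,0)=cY$, and $\ell_j$ has $y$-slope at least $c$. So $\ell_j(y,0)\le0$ for $y\le0$, and $\psi$ is a link.

*The three properties.* Every query has $y\ge Y-2m_1\ge0$, and every $g_j$ has first coordinate at least $c$. This gives (a).

If $d_r\le9B/c\le m_J/2$, then $q_J(\hat z)\ge-2B+9B-2B>0$, so every query of round $r$ returns $g_J$. If $d_r<B/c$, then (10) gives $d_{r-1}\le9B/c$, so also $v^r=g_J$. Taking $r=t'$ proves (b).

For (c), the queries of phase $0$ have $w=0\le w^{t'}$. In a round of the gap with $d_r<B/c$, we have $v^r=v^{r+1}=g_J$, so the queries lie on $[x^r,x^{r+1}]$. In any other round $r\ge r_1$, they have $w\le w^r+B$, while
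$$
w^{t'}-w^r\ge c\min\{d_r,m_J\}\ge B .
$$
This proves (c). ∎

### B.4 Passing a Checkpoint

All runs now start from $x^0=(1,0,\dots,0)$. A *state at time $t$ with excess $D>0$* consists of an objective $G$, with last coordinate $y$, and a level $a\ge0$ such that:

1. every query of rounds $0,\dots,t$ has $y\le a$;
2. $\partial_yG=0$ on $\{y\ge a\}$;
3. $x^{t+1}$ has last coordinate $a+D$, and $v^{t+1}$ has nonpositive last coordinate.

The zero function on $\mathbb R$, with $a=0$, is a state at time $-1$ with excess $1$. Define
$$
\chi(s)=\min\{2(s+B),\,s+2\Omega\},\qquad
b_r=(1-4\eta)\,\gamma_r\min\bigl\{A,\max\{1,h_r/4\}\bigr\}.
$$

**Lemma B.3 (Transfer).** *Take a state at time $t$ with excess $D$, and a regular gap $t<r<t'$ of mass $s$. Suppose that $t'=R$ or $\gamma_{t'}\ge\Gamma$. One can add at most two terms and two coordinates to $G$, without changing the gradients queried up to round $t$, so that*
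$$
\|\nabla G(x^r)\|\ge cD/\chi(s)\qquad(t<r\le t').
$$
*If $t'<R$, the result is a state at time $t'$ with excess at least $b_{t'}D/\chi(s)$.*

*Proof.* If $\chi(s)=2(s+B)$, use the straight case of Lemma B.2 with $\delta=D/(2s+4\omega)$. Otherwise $s>2\Omega-2B\ge\Omega$, and we use the bent case. In both cases $\delta\ge D/\chi(s)$.

Add the term $\phi(y-a,w)$, where $w$ is a new coordinate. By condition 1 and induction over the rounds, its gradient vanishes at all queries up to round $t$. By conditions 2 and 3 and property (a), the pair $(y-a,w)$ then follows the planar run, whatever the other coordinates do. Property (a) gives the gradient bound.

Suppose $t'<R$, and write $\gamma=\gamma_{t'}\ge2\omega^2$ and $h=h_{t'}$.

*Case 1: $h\le4$, or the gap is empty.* All queries of round $t'$ are end points. By (b) and (c), the proximal points of $\psi$ through round $t'$ have
$$
w\le w^{t'}+(4+\omega)\delta\le w^{t'}+2\omega\delta' .
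$$
Seal $\psi$ at level $w^{t'}+2\omega\delta'$. By (E3), this preserves the run through round $t'$ and gives a state with excess
$$
(\gamma-2\omega)\delta'\ge(1-\eta)^2\gamma\delta .
$$
This suffices if $h\le4$. If the gap is empty, it suffices for every $h$, because $\delta=D/(4\omega)\ge AD/\chi(0)$.

*Case 2: $h>4$ and the gap is nonempty.* Put $\lambda=1-2\eta$. Introduce a further coordinate $w'$ and add the *trap*
$$
(\mathsf M_\lambda\psi')(w-w^{t'},w'),\qquad\text{where }\psi'(y,w)=h\delta'(y-w)_+ .
$$
By (c), its gradient vanishes at all queries before round $t'$. It also vanishes at $x^{t'}$.

By (b), the query of round $t'$ with offset $\tau$ has $w-w^{t'}=\tau\delta'$ and $w'=0$. By (E2), the $w'$-derivative there is $-\lambda\tau\delta'/2$, and the proximal point has $w'=\tau\delta'/2$. No other term depends on $w'$. The mean offset is $h/2$, so the last coordinate of $v^{t'+1}$ is $-\lambda h\delta'/4$.

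Seal $\psi'$ at level $h\delta'/2$. This gives a state with excess
$$
(\lambda\gamma-2)\frac{h\delta'}4\ge(1-3\eta)(1-\eta)\,\gamma\,\frac h4\,\delta\ge\frac{b_{t'}D}{\chi(s)} .
$$
∎

### B.5 Proof of Theorem 4.4

Choose $\eta$ so small that
$$
\kappa=\frac1{(1-4\eta)\max\{1,H/4\}}
$$
satisfies $p(\kappa)\le q$. Call a round *eligible* if $\gamma_r\ge\Gamma$. By Assumption 4.2, eligible rounds have $h_r\ge H$, and hence $b_r\ge\gamma_r/\kappa$.

**The checkpoints.** Among sets of eligible rounds, choose $T=\{t_1<\dots<t_k\}$ to minimize $V_k$, where
$$
V_i=\chi(s_0)\prod_{j=1}^i\Bigl(\frac{\chi(s_j)}{b_{t_j}}\Bigr)^2 .
$$
Put $t_0=-1$ and $t_{k+1}=R$. Since the cost factorizes, each $V_i$ is the minimum cost for the schedule truncated just before round $t_{i+1}$.

Apply Lemma B.1 to that truncated schedule with $W=2\Omega$. Its checkpoints are eligible, because $W\ge8A\Gamma$ and $\kappa\ge1/A$. Since $\chi(s)\le s+W$, we obtain
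$$
V_i\le2\Omega(2R+1)^q\qquad(0\le i\le k).
\tag{11}
$$

**Every gap is regular.** An ineligible round has $h_r\le\gamma_r<\Gamma\le B$, so it satisfies (10).

Inserting an eligible round $r\notin T$ multiplies the cost by at most $(\chi(d_{r+1})/b_r)^2$, because $\chi$ is increasing. Optimality therefore gives $b_r\le2(d_{r+1}+B)$. As $1-4\eta\ge\frac12$, the first part of (10) follows.

If moreover $h_r>B\ge4A$, then $b_r\ge A\gamma_r/2\ge4Qh_r>4QB$. This forces $d_r>QB$, which proves the second part.

**The objective.** Start from the state at time $-1$ and apply Lemma B.3 to each gap in turn. Let $F$ be the result. It is convex and nonnegative, it satisfies $F(0)=0$, and it has at most $2R+2$ variables.

The terms $\phi$ are $\eta$-smooth and act on distinct pairs of consecutive coordinates, so their sum is $2\eta$-smooth. Both coordinates of a trap are introduced in the same application of Lemma B.3. Different traps thus act on disjoint pairs, and their sum is $(1-2\eta)$-smooth. Hence $F$ is $1$-smooth.

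Only the first term is nonzero at $x^0$. Its link vanishes at the origin and has $y$-slope at most $\delta$. In both the straight and bent cases, this gives
$$
\Delta\le\delta\le B/\chi(s_0).
$$

For $t_i<r\le t_{i+1}$, repeated use of Lemma B.3 gives
$$
\|\nabla F(x^r)\|\ge\frac c{\chi(s_0)}\prod_{j=1}^i\frac{b_{t_j}}{\chi(s_j)} .
$$
Together with (11), this yields, for every $0\le r\le R$,
$$
\frac{\|\nabla F(x^r)\|^2}{\Delta}\ge\frac{c^2}{BV_i}\ge\frac{c^2}{2B\Omega\,(3R)^q}.
$$

**Function values.** Choose $T$ instead to minimize
$$
V'=\chi(s_k)\prod_{j=1}^k\Bigl(\frac{\chi(s_{j-1})}{b_{t_j}}\Bigr)^2 .
$$
Lemma B.1 for the reversed schedule gives $V'\le2\Omega(3R)^q$. The same insertion argument shows that every gap except possibly the last is regular. Lemma B.3 then gives a state at time $t_k$ with excess $D\ge\prod_jb_{t_j}/\chi(s_{j-1})$.

Cross the last gap with a straight component, which needs no regularity, taking $\delta=D/(4s_k+4\omega)$. The objective is again convex and $1$-smooth. All its terms are nonnegative, so evaluating the last one gives
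$$
F(x^R)\ge\delta\,(D-2s_k\delta-\omega\delta)\ge\frac{D^2}{8(s_k+\omega)}\ge\frac1{8V'} .
$$
Since $x_*=0$ is a minimizer, $F_*=0$ and $\|x^0-x_*\|=1$, this proves the second claim. ∎
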